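# THE EXACT LIMIT OF TURNPIKE STABILITY FOR THE ROBINSON-SOLOW-SRINIVASAN MODEL WITH FLUCTUATING WEIGHTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Zaslavski showed that the turnpike property of the Robinson-Solow-Srinivasan model survives when utilities are multiplied by weights whose ratios, on windows of a certain length, are bounded by a suitable number $\lambda>1$. For a concave differentiable utility and a unique best technique, we find all $\lambda$ for which this holds at every level of accuracy. Their supremum $\lambda^*$ depends only on the technology. It has a closed form for one type of machine, but for two types it is not even a semialgebraic function of the data. For each irrational $\nu\in(0,1/2)$ we construct an economy with linear utility and $\lambda^*=2$ in which weights with values in $\{1,2\}$ destroy the turnpike property of approximate solutions exactly when they contain every finite block of the Sturmian sequence of frequency $\nu$.

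**AMS (MOS) Subject Classification.** 49J99, 91B62, 68R15.

## 1. INTRODUCTION

A turnpike theorem says that optimal programs on long time intervals stay near one stationary program, except close to the endpoints. For the model of Robinson, Solow and Srinivasan, in the formulation of Khan and Mitra [5], such theorems were obtained by Khan and Zaslavski [8]. Zaslavski [11] proved that they are stable when the utility is slightly perturbed and multiplied by slowly changing weights; the monographs [12, 13] develop this theory. Bifurcations with respect to a constant discount factor, for one type of machine, are studied in [6]. For variable discounting in optimal growth see [10].

The argument of [11] treats the weights as a small perturbation, so the fluctuation it permits shrinks with the required accuracy. We determine exactly how large a fluctuation the turnpike withstands. To our knowledge this has not been done before, even for one type of machine.

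Vectors in $R^n$ are ordered coordinatewise, $xy$ is the inner product and $\|x\|$ is the Euclidean norm. The unit vectors are $e(i)$, and $e$ is their sum. We write $r^\pm=\max\{\pm r,0\}$, coordinatewise for vectors.

There are $n$ types of machines and one unit of labor. Building a machine of type $i$ takes $a_i>0$ units of labor. Operated by one unit of labor, it yields $b_i>0$ units of consumption. The depreciation rate is $d\in(0,1)$. Put $\theta=1-d$ and $c_i=b_i/(1+da_i)$. As in [11], we assume that there is $\sigma$ with $c_\sigma>c_i$ for all $i\ne\sigma$.

A *program* on an interval of integers consists of stocks $x(t)\in R^n_+$ and operated machines $y(t)\in R_+^n$ such that
$$z(t):=x(t+1)-\theta x(t)\ge0,\qquad y(t)\le x(t),\qquad az(t)+ey(t)\le1 .$$
On $[s,s']$, the vectors $y(t),z(t)$ are defined for $s\le t<s'$. The utility at time $t$ is $w(by(t))$, where $w:[0,\infty)\to R$ is continuous, strictly increasing, concave and differentiable. Set
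$$\widehat x=(1+da_\sigma)^{-1}e(\sigma),\qquad \xi=\theta-1/a_\sigma,\qquad D(t)=\max\{\|x(t)-\widehat x\|,\|y(t)-\widehat x\|\}.$$
Here $\widehat x$ is the golden-rule stock, and $b\widehat x=c_\sigma$.

Let $M>\max_i(a_id)^{-1}$, $\epsilon>0$ and $\Gamma\in(0,1)$. Let $\gamma>0$, let $L$ and $T>2L$ be natural numbers, and let $\alpha_0,\dots,\alpha_{T-1}$ be positive weights. A program on $[0,T]$ with $x(0)\le Me$ is called *$(L,\gamma)$-optimal* if there are functions $w_t$ and a vector $\bar x\in R^n_+$ such that:

(a) $|w_t(y)-w(by)|\le\gamma$ for $0\le y\le Me$, while $a\bar x\le\Gamma/d$ and $x(T)\ge\bar x$;

(b) for $\tau=0,\dots,T-L$,
$$\sum_{t=\tau}^{\tau+L-1}\alpha_tw_t(y(t))\ge\sum_{t=\tau}^{\tau+L-1}\alpha_tw_t(y'(t))-\gamma\alpha_\tau$$
for every program $(x',y')$ on $[\tau,\tau+L]$ which starts at $x(\tau)$ and whose final stock is at least $x(\tau+L)$ (at least $\bar x$, if $\tau=T-L$).

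The choice $\bar x=0$ gives the problem with a free endpoint. The turnpike property reads as follows.

**(TP)** $D(t)\le\epsilon$ for $L\le t\le T-L$, and also for $0\le t<L$ if $\|x(0)-\widehat x\|\le\gamma$.

In [11] the bound on $y(t)$ stops one period earlier, which affects nothing below. Apart from this, Theorems 6.4 and 6.5 of [11] state the following.

**Theorem 1.1.** *Suppose that $D(t)\to0$ for every program on $[0,\infty)$ for which the partial sums of $w(by(t))-w(c_\sigma)$ are bounded below. Then for all $M,\epsilon,\Gamma$ there are $L,\gamma$ and $\lambda>1$ such that (TP) holds for every $T>2L$ and every $(L,\gamma)$-optimal program, provided that*
$$\alpha_i/\alpha_j\le\lambda\quad\text{whenever }|i-j|\le L.\tag{1.1}$$

Our proofs use three ideas from earlier work. We extend the supporting prices of [5] to variable weights. The duality between bounds on ratios of weights and ratios of gains to losses is known in asset pricing from Bernardo and Ledoit [1]. Balanced sequences are known to solve binary control problems; see Hajek [4] and, for threshold policies close to those of Section 6, Dance and Silander [3]. They also occur as extremal sequences for the joint spectral radius [2].

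The results are stated in Section 2. Section 3 contains auxiliary results, and Theorems 2.2 and 2.1 are proved in Sections 4 and 5. Section 6 treats the binary control problem needed for Theorem 2.3, which is proved in Section 7.

## 2. MAIN RESULTS

A number $\lambda\ge1$ is *admissible* if for all $M,\epsilon,\Gamma$ there are $L,\gamma$ such that (TP) holds for every $T>2L$, all weights satisfying (1.1) and every $(L,\gamma)$-optimal program. A single sequence $\{\alpha_t\}_{t=0}^\infty$ *preserves the turnpike* if the same is true with its initial segments as the weights.

Assume first that $\xi\ne-1$. Put $\chi_0=1$ and $\chi_t=0$ for $t\neq0$. The equation
$$\ell_{t+1}=\xi\ell_t+(b_\sigma/a_\sigma)\chi_t,\qquad t\in Z,\tag{2.1}$$
has a unique summable solution:

- if $|\xi|<1$, then $\ell_t=(b_\sigma/a_\sigma)\xi^{t-1}$ for $t\ge1$, and $\ell_t=0$ otherwise;
- if $\xi<-1$, then $\ell_t=-(b_\sigma/a_\sigma)\xi^{t-1}$ for $t\le0$, and $\ell_t=0$ otherwise.

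It describes the change in consumption produced, near the golden rule, by an extra unit of labor at time $0$.

For $i\ne\sigma$ and a sequence $J=\{J_t\}_{t\ge1}$ of zeros and ones, extended by zero to $t\le 0$, define
$$h^0_t=\ell_t-b_\sigma\chi_t,\qquad h^{i,J}_t=b_i\theta^{t-1}J_t-a_i\ell_t-\sum_{s\ge1}\theta^{s-1}J_s\ell_{t-s}.$$
The first sequence is the effect on consumption of leaving a machine of type $\sigma$ idle for one period. The second is the effect of building a machine of type $i$ and operating it when $J_t=1$. Let $H$ be the set of all these sequences, and put
$$\lambda^*=\min_{h\in H}\frac{\sum_t h_t^-}{\sum_t h_t^+}\quad\text{if }\xi\ne-1,\qquad\lambda^*=1\quad\text{if }\xi=-1.\tag{2.2}$$
A zero denominator gives $+\infty$. Lemma 3.3 shows that for $\xi\neq-1$ the minimum is attained and exceeds $1$, and that the ratio for $h^0$ equals
$$\lambda_0=\begin{cases}1+da_\sigma,&\xi\ge0,\\[2pt] \max\left\{\dfrac{1+\theta|\xi|},{\theta+|\xi|},\dfrac{\theta+|\xi|}{1+\theta|\xi|}\right\},&\xi<0.\end{cases}\tag{2.3}$$
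That is, for $\xi<0$ the number $\lambda_0$ is the larger of $(1+\theta|\xi|)/(\theta+|\xi|)$ and its reciprocal. Always $\lambda^*\le\lambda_0$, with equality if $n=1$.

**Theorem 2.1.** *A number $\lambda\ge1$ is admissible if and only if either $\lambda<\lambda^*$, or $\lambda=\lambda^*$ and $w$ is not affine on any neighborhood of $c_\sigma$.*

Thus, if $\xi\ne-1$, the number $\lambda$ in Theorem 1.1 can be chosen independently of $M,\epsilon,\Gamma$ and $w$. If $\xi=-1$, it must tend to $1$ as $\epsilon\to0$. Above $\lambda^*$ the turnpike fails even for exact solutions with unperturbed utility.

**Theorem 2.2.** *Let $\lambda>\lambda^*$. There exist $\epsilon_0>0$, a natural number $P$ and a $P$-periodic sequence $\alpha_t\in\{1,\lambda\}$ with the following property. If a program maximizes $\sum_{t=0}^{T-1}\alpha_tw(by(t))$ for a given initial stock and a given lower bound on the final stock, then*
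$$\max\{D(t):jP\le t\le(j+1)P\}>\epsilon_0$$
*for every integer $j\ge0$ with $(j+1)P<T$.*

The last theorem shows that no formula like (2.3) exists for two types of machines. For irrational $\nu\in(0,1)$, the *Sturmian sequence* $s^\nu$ is given by $s^\nu_t=\lfloor(t+1)\nu\rfloor-\lfloor t\nu\rfloor$, $t\geq 0$.

**Theorem 2.3.** *Let $n=2$, $d=1/2$, $a_1=3$, $b_1=1$ and $1/5<b_2<2/5$. There is a convex function $F:(1/5,2/5)\to(0,\infty)$ such that $\lambda^*=2$ if and only if $a_2=F(b_2)$, and the following assertions hold.*

*1. Let $w(c)=c$. For each irrational $\nu\in(0,1/2)$ there is $b_2$ such that, for $a_2=F(b_2)$ and any sequence $\omega_t\in\{0,1\}$, $t\geq0$, the weights $1+\omega_t$ fail to preserve the turnpike if and only if $\omega$ contains every finite block of $s^\nu$.*

*2. Uncountably many points have no neighborhood on which $F$ is continuously differentiable. In particular, $\lambda^*$ is not a semialgebraic function of $(a_2,b_2)$.*

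## 3. AUXILIARY RESULTS

Adding a constant to $w$ and rescaling it, we assume that $w(c_\sigma)=0$ and $w'(c_\sigma)=1$. Then $w(c_\sigma+u)\le u$. For a program on $[s,s']$ put
$$u_t=by(t)-c_\sigma,\qquad G=\sum\alpha_tw(by(t)),\qquad E=\|x(s)-\widehat x\|+\|x(s')-\widehat x\|.$$
Sums along such a program run over $s\le t<s'$. The letter $C$ denotes constants independent of the program and the interval.

Two facts will be used without comment. First, $x(t)\le Me$ implies $x(t+1)\le Me$, because $\theta M+1/a_i\le M$. Second, increasing the initial stock while keeping $y(t)$ and $z(t)$ gives a program with larger stocks. Hence a program may be followed by any program whose initial stock does not exceed the final stock of the first.

**Lemma 3.1.** *Every program on a finite interval satisfies $\sum u_t\le CE$ and $\sum D(t)\le C(E+\sum|u_t|)$.*

*Proof.* We use the prices $q_i=a_ic_i$ of [5]. Since $b_i=c_i+dq_i$,
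$$\Delta^0_t:=q(x(t)-x(t+1))-u_t=c_\sigma(1-ey-az)+\sum_i(c_\sigma-c_i)(y_i+a_iz_i)+dq(x-y),\tag{3.1}$$
where $x,y,z$ are taken at time $t$. All terms on the right are nonnegative, and summation gives the first inequality.

Moreover, $y_i\le C\Delta_t^0$ for $i\neq\sigma$, and $x_i-y_i\le C\Delta_t^0$ for all $i$. As $b_\sigma(y_\sigma-\widehat x_\sigma)=u_t-\sum_{i\ne\sigma}b_iy_i$, we obtain $D(t)\le C(|u_t|+\Delta_t^0)$. Finally, $\sum\Delta_t^0\le CE+\sum|u_t|$. □

**Lemma 3.2.** *1. There are $\delta_0,C_0>0$ such that, for all $N\ge1$ and all $x,x'\in R^n_+$ within $\delta_0$ of $\widehat x$, some program on $[0,N]$ satisfies $x(0)=x$, $x(N)\ge x'$ and*
$$\sum|w(by(t))|\le C_0(\|x-\widehat x\|+\|x'-\widehat x\|).$$

*2. Let $a\widehat x\le\Gamma/d$ and let a natural number $m$ satisfy $1-\theta^m\ge\Gamma$. For all $N\ge2m$ and all $x,x'\in R^n_+$ with $ax'\le\Gamma/d$, some program on $[0,N]$ satisfies $x(0)=x$, $x(N)\ge x'$ and $\sum|w(by(t))|\le2m|w(0)|$.*

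*Proof.* 1. For $N=1$ put $v=(x'-\widehat x)^++(\widehat x-x)^+$ and
$$z(0)=d\widehat x+v,\qquad y(0)=\widehat x-(av+\|x-\widehat x\|)e(\sigma).$$
This is feasible if $\delta_0$ is small, and $x(1)=\widehat x+\theta(x-\widehat x)+v\ge x'$. The estimate holds because $w$ is Lipschitz near $c_\sigma$. For $N\ge2$, pass from $x$ to $\widehat x$, stay there, and then pass to $x'$.

2. Taking $y(t)=0$ and $z(t)=dx'/\Gamma$ for $m$ periods produces a stock of at least $x'$. In this way reach $\widehat x$, stay there for $N-2m$ periods, and then reach $x'$. □

**Lemma 3.3.** *Let $\xi\ne-1$. The minimum in (2.2) is attained, the ratio for $h^0$ is $\lambda_0$, and $\lambda^*>1$. Also, $\sum\ell_t^+\ge\lambda^*\sum\ell_t^-$.*

*Proof.* Summing (2.1) gives $\sum\ell_t=c_\sigma$. Hence $\sum h_t^0<0$ and
$$\sum h^{i,J}_t\le-a_ic_\sigma+(b_i-c_\sigma)^+/d<0,$$
because $c_i<c_\sigma$. The set $H$ is compact in $\ell^1(Z)$, since $h^{i,J}$ is continuous in $J$ for the product topology. The function $\sum h_t^+/\sum h_t^-$ is therefore continuous on $H$ and attains a maximum smaller than $1$.

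If $\xi\ge0$, the positive and negative parts of $h^0$ have sums $c_\sigma$ and $b_\sigma$, and $\ell\ge0$. If $\xi=-k<0$, then $1/a_\sigma=\theta+k$. Summing geometric series shows that the two sums are, in some order,
$$b_\sigma(\theta+k)/|1-k^2|\quad\text{and}\quad b_\sigma(1+\theta k)/|1-k^2|.$$
The negative part has the larger sum, which gives $\lambda_0$. In this case $\sum\ell_t^+/\sum\ell_t^-=\max\{k,1/k\}\ge\lambda_0\ge\lambda^*$. □

**Lemma 3.4.** *Let $\xi\ne-1$ and let $\{\alpha_t\}_{t\in Z}$ be positive and bounded. Define*
$$W_s=\sum_j\alpha_{s+j}\ell_j,\qquad r_i(s)=(\alpha_sb_i-W_s)^+,\qquad p(s)=\sum_{j\ge0}\theta^jr(s+j).$$
*Fix $t$ and suppose that for all $s\ge t$,*
$$W_s\ge0\quad\text{and}\quad\sum_j\alpha_{s+j}h_j\le0\ \text{ for all }h\in H.\tag{3.2}$$
*Then every program satisfies*
$$\Delta_t:=p(t)(x(t)-\widehat x)-p(t+1)(x(t+1)-\widehat x)-\alpha_tu_t\ge0.$$

*Proof.* For $h=h^0$, condition (3.2) says that $r_\sigma(s)=\alpha_sb_\sigma-W_s$. By (2.1), $W_s=\xi W_{s+1}+b_\sigma\alpha_{s+1}/a_\sigma$. Thus for $s\geq t$,
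$$a_\sigma W_s=r_\sigma(s+1)+\theta a_\sigma W_{s+1},$$
and iteration gives $p_\sigma(t+1)=a_\sigma W_t$. For $i\ne\sigma$,
$$\sum_j\alpha_{t+j}h_j^{i,J}=-a_iW_t+\sum_{j\ge1}\theta^{j-1}J_j(\alpha_{t+j}b_i-W_{t+j}).\tag{3.3}$$
Maximizing over $J$ gives $p_i(t+1)\le a_iW_t$. Therefore
$$\begin{aligned}\alpha_tby(t)&\le W_t\,ey(t)+r(t)x(t)\\&\le W_t-p(t+1)z(t)+r(t)x(t)\\&=W_t+p(t)x(t)-p(t+1)x(t+1).\end{aligned}$$
For the program $x=y=\widehat x$ all these relations are equalities. Subtraction proves the lemma. □

Note that $p(s)\ge0$ and $\|p(s)\|\le C\sup_t\alpha_t$. By (2.2) and Lemma 3.3, every sequence with values in $[1,\lambda^*]$ satisfies (3.2). Given a program on a finite interval, take $\alpha_t=\lambda^*$ where $u_t>0$ and $\alpha_t=1$ elsewhere. Summation gives
$$\lambda^*\sum u_t^+-\sum u_t^-\le CE.\tag{3.4}$$
By Lemma 3.1, this also holds when $\xi=-1$.

**Lemma 3.5.** *Let $h\in H$ if $\xi\ne-1$, and let $h_t=(-1)^tb_\sigma$ if $\xi=-1$. There are bounded sequences $X\not\equiv0$ and $Y$, with $bY(t)=h_t$, such that*
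$$x(t)=\widehat x+\eta X(t),\qquad y(t)=\widehat x+\eta Y(t),\qquad t\in Z,\tag{3.5}$$
*is a program for all small $\eta>0$. If $\xi\ne-1$, then $X(t)\to0$ as $|t|\to\infty$.*

*Proof.* For $h^0$ take $X(t)=\ell_te(\sigma)/b_\sigma$ and $Y(t)=X(t)-\chi_te(\sigma)$. For $h^{i,J}$ take $X_i(t)=\theta^{t-1}$ and $Y_i(t)=\theta^{t-1}J_t$ when $t\ge1$, and
$$X_\sigma(t)=Y_\sigma(t)=-b_\sigma^{-1}\Big(a_i\ell_t+\sum_{s\ge1}Y_i(s)\ell_{t-s}\Big),\qquad t\in Z,$$
with all other entries zero. For $\xi=-1$ take $X(t)=Y(t)=(-1)^te(\sigma)$.

In each case $Y\le X$ and $a(X(t+1)-\theta X(t))+eY(t)=0$; in the first two cases this follows from (2.1). Operation and investment are nonnegative for types other than $\sigma$. For type $\sigma$ they are positive at the golden rule, and remain so for small $\eta$. □

**Lemma 3.6.** *Let $w$ be affine near $c_\sigma$, and consider (3.5) with $\eta$ sufficiently small. For any weights $\alpha_t\in[1,\lambda^*]$, $t\in Z$, and any interval $[s,s']$, the value $G'$ of any program which starts at $x(s)$ and ends with at least $x(s')$ satisfies*
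$$G'\le G-\eta\sum_{t\in Z}\alpha_th_t\quad\text{if }\xi\ne-1,\qquad G'\le G\quad\text{if }\xi=-1.$$

*Proof.* For small $\eta$ we have $w(by(t))=u_t$ along (3.5). Let $\xi\neq-1$. Lemma 3.4, applied to the competing program, and $p\ge0$ give
$$G'\le p(s)(x(s)-\widehat x)-p(s')(x(s')-\widehat x)=G+\sum_{t=s}^{s'-1}\Delta_t,$$
where $\Delta_t$ is computed along (3.5). These numbers are nonnegative, and their sum over $Z$ is $-\eta\sum\alpha_th_t$. For $\xi=-1$ the weights equal $1$. The same argument applies with $q$ in place of $p$, and $\Delta^0_t=0$ by (3.1). □

## 4. PROOF OF THEOREM 2.2

Let $h$ attain the minimum in (2.2), or let $h_t=(-1)^tb_\sigma$ if $\xi=-1$. Put $\beta_t=\lambda$ if $h_t>0$ and $\beta_t=1$ otherwise. With $X$ from Lemma 3.5, set $E_N=\|X(-N)\|+\|X(N)\|$. For large $N$,
$$\sum_{t=-N}^{N-1}\beta_th_t>C_0E_N.$$
Indeed, if $\xi\ne-1$, the left side has a positive limit and $E_N\to0$. If $\xi=-1$, the left side is $N(\lambda-1)b_\sigma$ and $E_N=2$.

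Fix such an $N$. Since $w'(c_\sigma)=1$, we can fix $\eta>0$ such that (3.5) is a program, $\eta E_N\le\delta_0$ and
$$g:=\sum_{t=-N}^{N-1}\beta_tw(c_\sigma+\eta h_t)-C_0\eta E_N>0.$$
Let $P=2N+2$, and let $\alpha$ repeat the block $(1,\beta_{-N},\dots,\beta_{N-1},1)$. Choose $\epsilon_0\in(0,\delta_0]$ with $(\lambda P\|b\|+2C_0)\epsilon_0<g$.

Suppose that an optimal program has $D(t)\le\epsilon_0$ throughout $[jP,(j+1)P]$. Its value on this interval is at most $\lambda P\|b\|\epsilon_0$. Replace it there as follows. In the first period pass from $x(jP)$ to $\widehat x+\eta X(-N)$ by Lemma 3.2. Then follow the $2N$ periods of (3.5) from $-N$ to $N$. In the last period pass to $x((j+1)P)$. The new value is at least $g-2C_0\epsilon_0$, which contradicts optimality. Theorem 2.2 is proved.

## 5. PROOF OF THEOREM 2.1

The next proposition is also used in Section 7. Its proof moves backward from the final time, as does the proof of Theorem 2.1 of [11].

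**Proposition 5.1.** *Let $\mathcal A$ be a set of sequences $\{\alpha_t\}_{t\geq0}$ with values in $[1,\lambda]$. Let $\widetilde u_t$ denote either $u_t^+$ throughout or $u_t^-$ throughout. Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and positive on $(0,\infty)$. Suppose that*
$$G+\sum\psi(\widetilde u_t)\le CE\tag{5.1}$$
*for all $\alpha\in\mathcal A$ and all programs on finite subintervals of $[0,\infty)$. Then for all $M,\epsilon,\Gamma$ there are $L,\gamma$ such that (TP) holds for every $(L,\gamma)$-optimal program whose weights, on each window of $L$ periods, are proportional to those of some member of $\mathcal A$.*

*Proof.* Increasing $\Gamma$ and decreasing $\delta_0$, we may assume that $\delta_0\le1$ and that $\|x-\widehat x\|\le\delta_0$ implies $ax\le\Gamma/d$. The constants denoted by $C$ do not depend on $\epsilon,L,\gamma$, or on the numbers $\delta,N,\eta$ below.

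We have $G\le\lambda\sum u_t^+-\sum u_t^-$, and Lemma 3.1 gives $\sum u_t^+\le\sum u_t^-+CE$. So for either choice of $\widetilde u_t$, the second inequality of Lemma 3.1 yields
$$\sum D(t)\le C\Big(E+G^-+\sum\widetilde u_t\Big).\tag{5.2}$$

Consider an $(L,\gamma)$-optimal program and a subinterval $[s,s']$ of length at most $L$. Place it in a window of length $L$, and rescale the weights there to agree with a member of $\mathcal A$. By (a) and (b), a program on $[s,s']$ which starts at $x(s)$ and ends with at least $x(s')$ (at least $\bar x$, if $s'=T$) has value at most $G+\gamma'$, where
$$\gamma'=\lambda(2L+1)\gamma.$$

*Step 1.* Fix $\delta\in(0,\delta_0]$, and call $t$ a *visit* if $\|x(t)-\widehat x\|\le\delta$. We find $N=N(\delta)$ such that, if $L\ge2N$ and $\gamma'\le\delta$, any $N$ consecutive integers in $[0,T-1]$ include a visit.

Let $N\ge2m$, with $m$ as in Lemma 3.2, and let $s'\ge N$ be either $T$ or a visit. On $[s'-N,s']$ that lemma gives $G\ge-2m\lambda|w(0)|-1$. Since $E$ is bounded, (5.1) gives $\sum\psi(\widetilde u_t)\le C$. Since $\widetilde u_t$ is bounded, $\sum\widetilde u_t\le\eta N+C/\psi(\eta)$ for every $\eta>0$. By (5.2),
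$$N^{-1}\sum D(t)\le C\big(\eta+N^{-1}+(N\psi(\eta))^{-1}\big).$$
Choose $\eta$, and then $N$, so that the right side is at most $\delta$. Then $[s'-N,s'-1]$ contains a visit. Starting at $T$ and repeating the argument proves the claim.

*Step 2.* Under the same assumptions let $N\le t\le T-N-1$. If $0$ is a visit, we also allow $0\le t<N$. There are visits $s,s'$ with $t-N<s\le t<s'\le t+N$. On $[s,s']$ we have $E\le2\delta$, and Lemma 3.2 gives $G\ge-C\delta$. By (5.1) and (5.2), there is $C_1$, independent of $\delta$, such that
$$\psi(\widetilde u_t)\le C_1\delta,\qquad D(t)\le C_1\Big(\delta+\sum_{j\ge0,\ |j-t|<N}\widetilde u_j\Big).\tag{5.3}$$

*Step 3.* Choose $\delta_1\in(0,\delta_0]$ with $3C_1\delta_1\le\epsilon$, and put $N_1=N(\delta_1)$. Choose $\delta_2\in(0,\delta_1]$ with $C_1\delta_2<\psi(\delta_1/N_1)$, and put $N_2=N(\delta_2)$. Set $L=2(N_1+N_2)$ and choose $\gamma$ so that $\gamma'=\delta_2$.

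The first inequality in (5.3), with $\delta=\delta_2$, gives $\widetilde u_t<\delta_1/N_1$ for $N_2\le t\le T-N_2-1$. The second, with $\delta=\delta_1$, then gives $D(t)\le3C_1\delta_1\le\epsilon$ for $L\le t\le T-L$. If $\|x(0)-\widehat x\|\le\gamma$, then $0$ is a visit for both values of $\delta$, and both estimates hold from $t=0$. □

We now prove sufficiency in Theorem 2.1. Let $\mathcal A$ consist of all sequences with values in $[1,\lambda]$. By (1.1) and Proposition 5.1, it is enough to verify (5.1).

If $\lambda<\lambda^*$, then (3.4) gives
$$G\le\lambda\sum u_t^+-\sum u_t^-\le CE-(\lambda^*-\lambda)\sum u_t^+,$$
which is (5.1).

Let $\lambda=\lambda^*$ and suppose that $w$ is not affine on any neighborhood of $c_\sigma$. The function $B(u)=u-w(c_\sigma+u)$ is convex and nonnegative. It vanishes at $0$, but not on a neighborhood of $0$. Hence for one choice of sign, $\psi(v)=B(\pm\min\{v,c_\sigma\})$ is nondecreasing and positive for $v>0$. By (3.4),
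$$G=\sum\alpha_t(u_t-B(u_t))\le CE-\sum\psi(u_t^\pm),$$
and (5.1) holds again.

We turn to necessity. Optimal programs with $x(0)=\widehat x$ and a free endpoint exist by compactness, and they are $(L,\gamma)$-optimal whenever $T>2L$. So Theorem 2.2 shows that no $\lambda>\lambda^*$ is admissible.

Finally, let $\lambda=\lambda^*$ and let $w$ be affine near $c_\sigma$. Define $h$ and $\beta$ as in Section 4. If $\xi\neq-1$, then $\sum\beta_th_t=0$. Fix $M$, a number $\Gamma\in(da\widehat x,1)$, and $\eta$ so small that Lemma 3.6 applies and (3.5) satisfies $x(t)\le Me$ and $ax(t)\le\Gamma/d$. Translate this program and the weights $\beta$ in time so that $X(L)$ is a fixed nonzero value of $X$. By Lemma 3.6, its restriction to $[0,T]$ is $(L,\gamma)$-optimal for every $\gamma$, with $\bar x=x(T)$. But $D(L)$ has a positive lower bound independent of $L$. Hence $\lambda^*$ is not admissible. Theorem 2.1 is proved.

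## 6. AUXILIARY RESULTS FOR THEOREM 2.3

For $\mu\in[0,2/5]$ and $v\ge0$ consider the problem
$$V(v)=\max_J\sum_{t\ge1}2^{1-t}J_t(\mu-v_t),\qquad v_1=v,\quad v_{t+1}=\frac{v_t+2J_t}{3},\tag{6.1}$$
where $J_t\in\{0,1\}$. The maximum exists by compactness, tails of optimal sequences are optimal, and $0\le V\le2\mu$. The interval $[0,1]$ is invariant under the dynamics.

**Lemma 6.1.** *If $J,J'$ are optimal for initial states in $[0,1]$, then $|\sum_{t=1}^m(J_t-J_t')|\le1$ for all $m$. No optimal sequence has two consecutive ones.*

*Proof.* For fixed $J$ the sum in (6.1) is affine in $v$, with slope $-\sum6^{1-t}J_t\in[-6/5,0]$. Thus $V$ is nonincreasing and has Lipschitz constant at most $6/5$. The advantage of choosing $J_1=1$ rather than $J_1=0$ is
$$A(v)=\mu-v+\tfrac12\big[V((v+2)/3)-V(v/3)\big].$$
For $v'>v$ we have $A(v')-A(v)\le-\frac45(v'-v)$, so $A$ is strictly decreasing. Consequently $v_t>v_t'$ implies $J_t\le J_t'$. Also $A(v)<0$ for $v>\mu$. Since $J_t=1$ gives $v_{t+1}\ge2/3>\mu$, the second assertion follows.

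Put $K_m=\sum_{t=1}^m(J_t-J'_t)$. We show by induction that either $K_m\le0$, or $K_m=1$ and $v_{m+1}>v'_{m+1}$. This is true for $m=0$. If $K_{m-1}\le0<K_m$, then $K_m=1$, $J_m=1$ and $J'_m=0$, so
$$v_{m+1}-v'_{m+1}=(v_m-v'_m+2)/3>0.$$
If $K_{m-1}=1$ and $v_m>v'_m$, then $J_m\le J'_m$. Either $K_m=0$, or the controls coincide and the order of the states is preserved. This completes the induction. Exchanging $J$ and $J'$ finishes the proof. □

Apply Lemma 6.1 to tails. It shows that each optimal sequence starting in $[0,1]$ is *balanced*: the numbers of ones in two blocks of equal length differ by at most one. Comparing any such sequence, block by block, with the first $m$ terms of $J$ shows that all of them have a common frequency of ones $\nu(\mu)$, and that
$$\Big|\sum_{t=1}^mJ_t-m\nu(\mu)\Big|\le1.\tag{6.2}$$

**Lemma 6.2.** *The function $\nu(\cdot)$ is continuous on $[0,2/5]$, with $\nu(0)=0$ and $\nu(2/5)=1/2$.*

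*Proof.* Let $\mu_k\to\mu$, and let $J^k$ be optimal for $\mu_k$ and $v=0$. Every subsequence has a further subsequence which converges coordinatewise to a sequence optimal for $\mu$. Along it, (6.2) gives $|\nu(\mu_k)-\nu(\mu)|\le2/m$ for each fixed $m$ and all large $k$. This proves continuity. For $\mu=0$ the zero sequence is optimal.

Let $\mu=2/5$ and $v=1/4$. The sequence $1,0,1,0,\dots$ has states $1/4,3/4,1/4,\dots$ and value $1/5$. Suppose that $J_1=1$ is not optimal at $1/4$. Then $V(1/4)>1/5$, while
$$V(1/4)=\tfrac12V(1/12)\le\tfrac12\big(V(1/4)+\tfrac15\big),$$
a contradiction. At $3/4$ the optimal control is $0$. So the alternating sequence is optimal, and $\nu(2/5)=1/2$. □

We shall use two classical facts [9, Chapter 2]. A balanced sequence with irrational frequency $\nu$ has the same finite blocks as $s^\nu$. Each of these blocks occurs in $s^\nu$ infinitely often.

## 7. PROOF OF THEOREM 2.3

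Since $c_2<b_2<2/5=c_1$, we have $\sigma=1$. Also $\xi=1/6$, $\lambda_0=5/2$ and $\ell_t=6^{1-t}/3$ for $t\ge1$. By (2.1), $h_t^{2,J}=0$ for $t\le0$ and
$$h_t^{2,J}=2^{1-t}(b_2J_t-v_t),\qquad t\ge1,$$
where $v_t>0$ follows the recursion in (6.1) with $v_1=a_2/3$.

For $\alpha_t\in\{1,2\}$, $t\ge1$, put $S(\alpha,J)=\sum_{t\geq1}\alpha_th_t^{2,J}$. For fixed $J$ its maximum over $\alpha$ is $2\sum(h_t^{2,J})^+-\sum(h_t^{2,J})^-$. Since $\lambda_0>2$,
$$\lambda^*=2\iff\max_{\alpha,J}S(\alpha,J)=0.\tag{7.1}$$

Every maximizer of $S$ satisfies $\alpha=1+J$. Indeed, if $J_t=0$, then $h_t^{2,J}<0$, which forces $\alpha_t=1$. Conversely, let $\alpha_t=1$. By (3.3) the coefficient of $J_t$ is $2^{1-t}(b_2-W_t)$. It is negative because $W_t\ge2/5$, which forces $J_t=0$.

Put $\mu=2b_2-2/5\in(0,2/5)$. Summing the recursion gives $\sum2^{1-t}v_t=\frac25(a_2+\sum2^{1-t}J_t)$, and hence
$$S(1+J,J)=\sum_{t\ge1}2^{1-t}J_t(\mu-v_t)-\tfrac25a_2.\tag{7.2}$$
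On the other hand, (3.3) gives
$$S(1+J,J)=W_0\,(f_J(b_2)-a_2),\qquad f_J(b_2)=W_0^{-1}\sum_{t\ge1}2^{1-t}J_t(2b_2-W_t).$$
Here the $W_t$ correspond to the weights $1+J$ and do not depend on $(a_2,b_2)$. Thus each $f_J$ is affine, and $F=\max_Jf_J$ is convex. The choice $J=(1,0,0,\dots)$ shows that $F>0$. By (7.1), $\lambda^*=2$ if and only if $a_2=F(b_2)$.

From now on $a_2=F(b_2)$. By (7.2), the zeros of $S$ are exactly the pairs $(1+J,J)$ with $J$ optimal in (6.1) for $v=a_2/3$. These are also exactly the $J$ with $f_J(b_2)=F(b_2)$. Call them *critical*. Since $\frac25a_2=V(a_2/3)\le2\mu<\frac45$, we have $a_2/3<1$. So every critical sequence is balanced and has frequency $\nu(\mu)$.

*Proof of Assertion 1.* By Lemma 6.2, choose $b_2$ with $\nu(\mu)=\nu$. Every critical sequence then has the same blocks as $s^\nu$. Let $\alpha_t=1+\omega_t$ for $t\ge0$ and $\alpha_t=1$ for $t<0$.

Suppose that $\omega$ contains every block of $s^\nu$. Each block then occurs in $\omega$ arbitrarily late, because it occurs arbitrarily late within longer blocks of $s^\nu$. Fix a critical $J$ and put $h=h^{2,J}$. Fix $M,\Gamma$ and $\eta$ as at the end of Section 5.

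Given $L$ and $\gamma$, choose $k$ with $\eta\sum_{t>k}|h_t|\le\gamma$. Then choose $s\ge L$ with $\omega_{s+t}=J_t$ for $1\le t\le k$. Since $S(1+J,J)=0$,
$$-\eta\sum_t\alpha_{s+t}h_t\le\gamma.$$
By Lemma 3.6, the program (3.5), delayed by $s$ periods, is $(L,\gamma)$-optimal on $[0,T]$ for $T>s+2L$, with $\bar x=x(T)$. But $x_2(s+1)=\eta$, so (TP) fails for $\epsilon<\eta$. Thus $\alpha$ does not preserve the turnpike.

Now suppose that $\omega$ omits some block of $s^\nu$. The sequences omitting this block form a compact set, which contains all shifts of $\omega$ and no critical sequence. Hence there is $\kappa>0$ such that
$$\sum_t\alpha_{s+t}h_t^{2,J}\le-\kappa\qquad\text{for all }s\ge0\text{ and all }J.$$
Also $\sum_t\alpha_{s+t}h^0_t=W_s-\alpha_s\le-1/5$. The set $H$ is bounded in $\ell^1(Z)$, and $\ell\ge0$. So there is $\rho>0$ such that (3.2) holds, for all $s\ge0$, for every sequence $\alpha'$ with $\alpha_t\le\alpha'_t\le\alpha_t+\rho$.

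Given a program on a finite subinterval of $[0,\infty)$, take $\alpha'_t=\alpha_t+\rho$ where $u_t>0$ and $\alpha'_t=\alpha_t$ elsewhere. Lemma 3.4 gives
$$G+\rho\sum u_t^+\le\sum\alpha'_tu_t\le CE.$$
By Proposition 5.1 with $\mathcal A=\{\alpha\}$, the sequence $\alpha$ preserves the turnpike.

*Proof of Assertion 2.* The slope of $f_J$ is $2W_0^{-1}\sum2^{1-t}J_t$, where $W_0=\sum\ell_t(1+J_t)\ge2/5$. If two sequences agree in their first $m$ terms, their slopes differ by at most $C2^{-m}$. There are $O(\varphi^m)$ binary blocks of length $m$ without consecutive ones, where $\varphi=(1+\sqrt5)/2<2$. By Lemma 6.1, the slopes of all critical sequences, for all $b_2$, therefore lie in a set of Lebesgue measure zero.

Suppose that $F$ is continuously differentiable on an open interval $I$. At each point of $I$, its derivative equals the slope of any critical $f_J$. So $F'$ is continuous with values in a null set, and hence is constant. An affine minorant $f_J$ which touches $F$ at one point of $I$ must then coincide with $F$ on $I$. Thus one sequence is critical throughout $I$, and $\nu(2b_2-2/5)$ is constant there.

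The open set on which $F$ is locally continuously differentiable has countably many components, so the frequency takes countably many values on it. By Lemma 6.2 the frequency takes every value in $(0,1/2)$. The complement of that set is therefore uncountable.

If $\lambda^*$ were semialgebraic, the graph of $F$ would be semialgebraic, being a level set of $\lambda^*$. Then $F$ would be continuously differentiable outside a finite set, which we have just excluded. Theorem 2.3 is proved.
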